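\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Shat}{\widehat{\mathcal{S}}^N}
\newcommand{\Fhat}{\widehat{F}^N}
\newcommand{\Phat}{\widehat{\mathbb{P}}_N}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\SOL}{SOL}
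\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Optimal Exponential Bounds for the Sample Average Approximation of CVaR-based Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sample average approximation of a variational inequality whose map is the component-wise conditional value-at-risk (CVaR) of a bounded Lipschitz random function. Cherukuri bounded the probability of an inaccurate solution by $\gamma e^{-\beta N}$, where $N$ is the sample size and $\gamma$ blows up as the tolerance or the risk level tends to zero. We prove such a bound with the best possible exponent $\beta$, which is a binary relative entropy, and with a prefactor that depends on neither the tolerance nor the risk level. A lower bound valid for every $N$ then determines the worst-case sample complexity of the method up to universal constants, and gives its exact leading term at high confidence or for large Lipschitz constants. The Lipschitz condition can be relaxed to a Dini condition, but not much further. The proof writes the random functions as convex combinations of fixed functions with the same range, so that chaining loses nothing in the exponent. For strongly monotone maps we reduce the leading term of the sample size from quadratic to linear in the dimension. For routing games, approximate CVaR-based Wardrop equilibria require a number of samples that is logarithmic in the number of paths.
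\end{abstract}

\section{Introduction}

Let $\XX\subset\real^n$ be nonempty, compact and convex, let $u$ be a random vector with distribution $\Pb$ on a compact set $\UU\subset\real^m$, and let $f_1,\dots,f_n:\XX\times\UU\to\real$ be continuous. The variational inequality $\VI(\XX,F)$ studied here asks for $x^*\in\XX$ with
\begin{equation}\label{eq:vi}
(x-x^*)^\top F(x^*)\ge0\quad\text{for all }x\in\XX,
\end{equation}
where $F_i(x)$ is the conditional value-at-risk (CVaR) of $f_i(x,u)$ at a level $\alpha\in(0,1]$:
\begin{equation}\label{eq:cvar}
F_i(x)=\CVaR_\alpha^{\Pb}[f_i(x,u)]:=\inf_{t\in\real}\Bigl\{t+\frac1\alpha\Eb_{\Pb}[f_i(x,u)-t]_+\Bigr\}.
\end{equation}
The case $\alpha=1$ is the usual stochastic variational inequality. The sample average approximation (SAA) replaces $\Pb$ by the empirical distribution of $N$ independent samples. We ask how likely it is that the resulting solution set $\Shat$ contains a point farther than $\eps$ from the solution set $\Scal$ of~\eqref{eq:vi}. We call this the \emph{failure probability}.

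The closest earlier result is due to Cherukuri~\cite[Theorem 3]{Che}. Suppose that the $f_i$ take values in an interval of length $R$ and are $M$-Lipschitz in $x$, and that $\XX$ has diameter $D$. Let $\delta=\delta(\eps)$ be such that perturbing $F$ by $\delta$ keeps all solutions within $\eps$ of $\Scal$, and put
\begin{equation}\label{eq:params}
\kappa:=\frac{MD}{R},\qquad r:=\frac{\delta}{\sqrt n\,R}.
\end{equation}
That theorem bounds the failure probability by
\begin{equation}\label{eq:old}
6n\,\frac{\lceil n/2\rceil!}{2\pi^{n/2}}\Bigl(\frac{12MD}{\alpha\delta}\Bigr)^n\exp\Bigl(-\frac{\alpha r^2}{44}N\Bigr).
\end{equation}
Confidence $1-\zeta$ is therefore reached with $\frac{44}{\alpha r^2}\bigl(n\log\frac{\kappa}{\alpha r}+\log\frac1\zeta+O(n)\bigr)$ samples. The proof combines a sensitivity lemma with a union bound over one net, as in the risk-neutral analyses of~\cite{SX,Xu}. We know of no later improvement of this theorem, and of no lower bound for it.

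Deviation inequalities for the empirical CVaR of one bounded variable appear in~\cite{Bro,WG,TL}. For a finite class of bounded functions, Mansouri~\cite{Man} obtains the optimal order of the uniform error, with an unspecified constant. Applied to a net of $\XX$, this gives a prefactor that still grows as $\delta\to0$. Infinite classes are treated in~\cite{LPS,MMAR} through Rademacher complexity or pseudo-dimension. The uniform error bounds there carry a factor $1/\alpha$, which leads to sample sizes of order $\alpha^{-2}$. PAC-Bayesian bounds are given in~\cite{MGW}.

Keeping the pointwise exponent in a uniform bound is a classical problem for expectations. Massart~\cite{Mas} achieved it with a constant prefactor for distribution functions. Talagrand~\cite{Tal} achieved Hoeffding's exponent for classes with polynomial entropy, but for an $n$-parameter Lipschitz family his prefactor grows like $(r\sqrt N)^n$. Our bound removes this growth, and so it appears to be new even for $\alpha=1$. Other refinements of chaining give instance-dependent Chernoff bounds~\cite{Bah} and the optimal scale in fat-shattering bounds~\cite{AHMW}.

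Let $\kl$ denote the binary relative entropy. The exponent in our results is
\begin{equation}\label{eq:I}
I_\alpha(r):=\min\{\kl(a\|p)\mid a,p\in[0,\alpha],\ |a-p|=\alpha r\}.
\end{equation}
It is at least $\alpha r^2/2$, and it equals $\kl(\alpha(1-r)\|\alpha)$ when $\alpha\le1/2$. The paper makes four contributions.
\begin{enumerate}
\item Under the hypotheses of~\cite{Che}, we show that the failure probability is at most
\[
44\,(1+46\kappa)^n\,e^{-NI_\alpha(r)}
\]
for every $N$ (Theorem~\ref{th:main}). The exponent is at least $22$ times that of~\eqref{eq:old}, and the prefactor is free of $\delta$ and $\alpha$.
\item We show that the exponent is exactly optimal, and that the base $1+46\kappa$ is optimal up to a universal factor (Theorem~\ref{th:lower}). For small $\delta$ and $\zeta$, the worst-case sample complexity of SAA is of order
\[
\frac{nR^2}{\alpha\delta^2}\Bigl(n\log(1+\kappa^2)+\log\frac1\zeta\Bigr).
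\]
As $\kappa\to\infty$ or $\zeta\to0$, it is asymptotic to $(n\log(1+\kappa)+\log\frac1\zeta)/I_\alpha(r)$ (Corollary~\ref{co:sample}).
\item We relax the Lipschitz condition. A bound of the same form holds for the modulus of continuity $\log^{-\mu}(e/s)$ if $\mu>1$, and fails if $\mu<1$ (Theorem~\ref{th:main} and Proposition~\ref{pr:dini}).
\item For strongly monotone $F$, we remove a factor $n$ from the leading term of the sample size without assuming separability (Theorem~\ref{th:strong}). For routing games, we obtain approximate equilibria from a sample size that is logarithmic in the number of paths (Theorem~\ref{th:cwe}).
\end{enumerate}

\noindent\textbf{Notation:} The norm $\|\cdot\|$ is Euclidean, $\one$ is the vector of ones, $[n]=\{1,\dots,n\}$, and $[z]_+=\max\{z,0\}$. Logarithms are natural. For sets $A,B\subset\real^n$ we write $\Db(A,B)=\sup_{x\in A}\inf_{y\in B}\|x-y\|$. The law of the $N$ samples is $\Pb^N$. Constants implied by $O(\cdot)$ and $\asymp$ are universal.

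\section{Preliminaries}

This section fixes the notions from variational analysis and probability that the proofs rely on.

\subsection{Variational Inequality}

For a continuous map $G:\XX\to\real^n$, the solution set $\SOL(\XX,G)$ of $\VI(\XX,G)$ is nonempty and compact~\cite[Corollary 2.2.5]{FP}. The map is \emph{strongly monotone} with modulus $\sigma>0$ if $(G(x)-G(x'))^\top(x-x')\ge\sigma\|x-x'\|^2$ on $\XX$. In that case the solution is unique.

\begin{definition}[Admissible perturbation size]\label{de:adm}
A number $\delta>0$ is \emph{admissible} for $\eps>0$ if $\Db(\SOL(\XX,G),\Scal)\le\eps$ for every continuous $G$ with $\sup_{x\in\XX}\|G(x)-F(x)\|<\delta$.
\end{definition}

Every $\eps>0$ has an admissible $\delta$; compare~\cite[Lemma 3]{Che}. Otherwise there would be maps $G_k\to F$ uniformly, with solutions at distance more than $\eps$ from $\Scal$, and a limit point of these solutions would solve~\eqref{eq:vi}.

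\subsection{Risk Measures}

Let $Q$ be a distribution on $\UU$. On bounded Borel functions, $\CVaR^Q_\alpha$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants~\cite[Chapter 6]{SDR}. Hence it is $1$-Lipschitz in the supremum norm, and $F$ is continuous. For $h:\UU\to[0,1]$, the infimum in~\eqref{eq:cvar} is attained at a $(1-\alpha)$-quantile $t\in[0,1]$. Substituting this value gives
\begin{equation}\label{eq:layer}
\alpha\CVaR_\alpha^Q[h]=\int_0^1\min\{Q(h>\tau),\alpha\}\,d\tau.
\end{equation}

\subsection{Relative Entropy}

The function $\kl(a\|p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$ is jointly convex on $[0,1]^2$, with the usual conventions on the boundary. The Chernoff bound~\cite{Hoe}, applied to both tails of a binomial variable, gives
\begin{equation}\label{eq:chernoff}
\Pr\bigl(N\kl(\Bin(N,p)/N\,\|\,p)\ge y\bigr)\le2e^{-y}\quad\text{for all }y\in\real.
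\end{equation}
We set $I_\alpha(r)=+\infty$ for $r>1$. The next lemma is proved in the appendix.

\begin{lemma}[Properties of the exponent]\label{le:I}
Let $\alpha\in(0,1]$ and $r\in(0,1]$.
\begin{enumerate}
\item There is $p\in[\alpha r,\alpha]$ with $I_\alpha(r)=\kl(p-\alpha r\|p)$. If $\alpha\le1/2$, then $p=\alpha$.
\item We have $I_\alpha(r)\ge\alpha r^2/2$. If $\alpha\le1/2$, then $I_\alpha(r)\ge\frac{\alpha r^2}{2(1-\alpha)}$. If $r\le1/4$, then $I_\alpha(r)\le3\alpha r^2$.
\item The function $s\mapsto I_\alpha(\sqrt s)$ is convex and nondecreasing on $[0,\infty)$, and hence so is $I_\alpha$.
\item If $r\le1/4$ and $p$ is as in (i), then for all $N\ge1$,
\[
\Pr\bigl(\Bin(N,p)\le N(p-\alpha r)\bigr)\ge\frac{e^{-NI_\alpha(r)}}{260\sqrt{1+NI_\alpha(r)}}.
\]
\end{enumerate}
\end{lemma}

\section{Sample Average Approximation of $\VI(\XX,F)$}

Let $\Phat$ be the empirical distribution of the samples. Set $\Fhat_i(x):=\CVaR_\alpha^{\Phat}[f_i(x,u)]$ and $\Shat:=\SOL(\XX,\Fhat)$. For a Borel function $h:\UU\to[0,1]$, write
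\[
\Delta(h):=\CVaR_\alpha^{\Phat}[h]-\CVaR_\alpha^{\Pb}[h].
\]
We first bound $\Delta$ uniformly over a family of functions. We then pass to solution sets and prove that the result is optimal.

\subsection{Uniform Deviation of the Empirical CVaR}

We need to average dependent random variables without weakening their exponential tails. For a random variable $Y\ge0$ and a number $c\ge0$, write $Y\preceq c$ if
\[
\Eb[Y-s]_+\le e^{c-s}\quad\text{for all }s\in\real.
\]
Parts (ii) and (iii) below are a form of the known rule that $e$ times a geometric mean of $p$-values is a $p$-value~\cite{VW}.

\begin{lemma}[Maxima and averages]\label{le:calc}
The following hold under arbitrary dependence.
\begin{enumerate}
\item If $Y_1,\dots,Y_K\preceq c$, then $\max_kY_k\preceq c+\log K$.
\item If $Y_k\preceq c_k$ and $w_k\ge0$ for $k\ge1$, with $\sum_kw_k\le1$ and $c:=\sum_kw_kc_k<\infty$, then $\sum_kw_kY_k\preceq c$.
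\item If $Y\preceq c$, then $\Pr(Y\ge y)\le e^{1+c-y}$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $[\max_kY_k-s]_+\le\sum_k[Y_k-s]_+$. For (ii), note that $0\preceq0$, so we may add a term and assume $\sum_kw_k=1$. Then
\[
\Bigl[\sum_kw_kY_k-s\Bigr]_+\le\sum_kw_k\,[Y_k-(s+c_k-c)]_+,
\]
and each positive part on the right has expectation at most $e^{c-s}$. For (iii), the indicator of $\{Y\ge y\}$ is at most $[Y-(y-1)]_+$.
\end{proof}

\begin{lemma}[Deviation for one function]\label{le:one}
For every Borel $h:\UU\to[0,1]$, we have $NI_\alpha(|\Delta(h)|)\preceq\log2$.
\end{lemma}

\begin{proof}
Let $a_\tau=\Phat(h>\tau)$ and $p_\tau=\Pb(h>\tau)$. Truncating both numbers at $\alpha$ leaves them unchanged, makes them equal, or moves the larger toward the smaller. None of these increases $\kl$. By~\eqref{eq:I}, \eqref{eq:layer} and Jensen's inequality,
\[
I_\alpha(|\Delta(h)|)\le\kl\bigl(\alpha\CVaR_\alpha^{\Phat}[h]\,\big\|\,\alpha\CVaR_\alpha^{\Pb}[h]\bigr)\le\int_0^1\kl(a_\tau\|p_\tau)\,d\tau.
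\]
Integrating~\eqref{eq:chernoff} over $y\ge s$ gives $\Eb[N\kl(a_\tau\|p_\tau)-s]_+\le2e^{-s}$ for each $\tau$. The convexity of $[\,\cdot-s]_+$ and Tonelli's theorem now give the claim.
\end{proof}

The next lemma is the key step. Classical chaining~\cite{Dud} writes a function as a sum of increments whose ranges add up to a multiple of the original range, and that multiple enters the exponent. We instead use increments whose ranges add up to exactly one. The construction uses lower envelopes, as in bracketing arguments. It was suggested by redundant number expansions, whose digits can be chosen from approximate knowledge of the number~\cite{DDGV}. A sequence of partitions is called \emph{nested} if each one refines its predecessor.

\begin{lemma}[Expansion into shared digits]\label{le:digits}
Let $g_\xi:\UU\to[0,1]$, $\xi\in\Xi$, be continuous functions. Let $(\mathcal C_k)_{k\ge1}$ be nested finite partitions of $\Xi$ such that $|g_\xi-g_{\xi'}|\le2^{-k}$ on $\UU$ whenever $\xi$ and $\xi'$ lie in the same cell of $\mathcal C_k$. Then there are Borel functions $b_{k,C}:\UU\to[0,1]$, one for each $k\ge1$ and $C\in\mathcal C_k$, such that
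\[
g_\xi=\sum_{k\ge1}2^{-k}\,b_{k,C_k(\xi)}\quad\text{for all }\xi\in\Xi.
\]
Here $C_k(\xi)$ is the cell of $\mathcal C_k$ that contains $\xi$.
\end{lemma}

\begin{proof}
Fix $\xi$ and let $m_k(u):=\inf\{g_{\xi'}(u)\mid\xi'\in C_k(\xi)\}$. These functions are upper semicontinuous and nondecreasing in $k$, and they satisfy $0\le g_\xi-m_k\le2^{-k}$. Define
\[
s_0:=0,\qquad s_k:=\min\{s_{k-1}+2^{-k},\,m_k\}.
\]
We have $s_0\le m_1$, and $s_{k-1}\le m_{k-1}\le m_k$ for $k\ge2$. Hence $0\le s_k-s_{k-1}\le2^{-k}$. Starting from $g_\xi-s_0\le1$, induction gives
\[
0\le g_\xi-s_k=\max\{g_\xi-s_{k-1}-2^{-k},\,g_\xi-m_k\}\le2^{-k}.
\]
Thus $s_k\to g_\xi$. Since the partitions are nested, the cell $C_k(\xi)$ determines $m_1,\dots,m_k$, and hence $s_{k-1}$ and $s_k$. We may therefore set $b_{k,C_k(\xi)}:=2^k(s_k-s_{k-1})$.
\end{proof}

\begin{definition}[Resolution of a family of functions]
Let $\YY$ be a set and let $\varphi:\YY\times\UU\to[0,1]$ be continuous in $u$. A \emph{resolution} of $\varphi$ is a nested sequence $(\Pi_k)_{k\ge1}$ of finite partitions of $\YY$ such that $|\varphi(y,\cdot)-\varphi(y',\cdot)|\le2^{-k-1}$ whenever $y$ and $y'$ share a cell of $\Pi_k$. Its \emph{entropy} and its \emph{weight} are, respectively,
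\[
\sum_{k\ge1}2^{-k}\log|\Pi_k|\qquad\text{and}\qquad\sum_{k:\,|\Pi_k|>1}2^{-k}.
\]
\end{definition}

\begin{proposition}[Uniform deviation with the pointwise exponent]\label{pr:unif}
Suppose that each of $\varphi_1,\dots,\varphi_n:\YY\times\UU\to[0,1]$ has a resolution with entropy at most $H<\infty$ and weight at most $\theta\le1$. Let $Z_i:=\sup_{y\in\YY}|\Delta(\varphi_i(y,\cdot))|$. Then, for all $r>0$ and $N\ge1$,
\[
\Pb^N\Bigl(\frac1n\sum_{i=1}^nZ_i^2\ge r^2\Bigr)\le44\min\bigl\{e^{H-NI_\alpha(r)},\ e^{\theta H-N\alpha r^2/4}\bigr\}.
\]
\end{proposition}

\begin{proof}
Fix $i$ and let $(\Pi_{ik})_{k\ge1}$ be the resolution of $\varphi_i$. Consider the functions $g_{y,t}:=[\varphi_i(y,\cdot)-t]_+$ for $(y,t)\in\YY\times[0,1]$. Let $\mathcal C_k$ be the product of $\Pi_{ik}$ with the partition of $[0,1]$ into $2^{k+1}$ dyadic intervals. Lemma~\ref{le:digits} applies and gives digits $b_{k,C}$, which do not depend on the samples. Put
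\[
z_{ik}:=\max_{C\in\mathcal C_k}|\Delta(b_{k,C})|,\qquad Y_{ik}:=NI_\alpha(z_{ik}).
\]
By Lemmas~\ref{le:one} and~\ref{le:calc}(i),
\begin{equation}\label{eq:Y}
Y_{ik}\preceq(k+2)\log2+\log|\Pi_{ik}|.
\end{equation}

We claim that, for every realization of the samples,
\begin{equation}\label{eq:Z}
Z_i\le\sum_{k\ge1}2^{-k}z_{ik}.
\end{equation}
Fix $y$, write $h=\varphi_i(y,\cdot)$, and let $(Q,Q')$ be either $(\Pb,\Phat)$ or $(\Phat,\Pb)$. Choose $t\in[0,1]$ attaining the infimum that defines $\CVaR_\alpha^{Q'}[h]$, and let $g_{y,t}=\sum_k2^{-k}b_k$ be the corresponding expansion. Since $h\le t+g_{y,t}$ and the series converges uniformly,
\[
\CVaR_\alpha^{Q}[h]\le t+\sum_k2^{-k}\CVaR_\alpha^{Q}[b_k].
\]
On the other hand,
\[
\CVaR_\alpha^{Q'}[h]=t+\sum_k2^{-k}\,\frac{\Eb_{Q'}b_k}{\alpha}\ge t+\sum_k2^{-k}\CVaR_\alpha^{Q'}[b_k],
\]
where the inequality follows by taking the threshold $0$ in the definition of $\CVaR_\alpha^{Q'}[b_k]$. Subtracting the two displays, for both choices of $(Q,Q')$, proves~\eqref{eq:Z}.

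By~\eqref{eq:Z} and the Cauchy--Schwarz inequality, $Z_i^2\le\sum_k2^{-k}z_{ik}^2$. On the event $\frac1n\sum_iZ_i^2\ge r^2$, Lemma~\ref{le:I}(iii) and Jensen's inequality therefore give
\[
NI_\alpha(r)\le W:=\frac1n\sum_{i=1}^n\sum_{k\ge1}2^{-k}Y_{ik}.
\]
Since $\sum_k2^{-k}(k+2)=4$, relation~\eqref{eq:Y} and Lemma~\ref{le:calc}(ii) yield $W\preceq\log16+H$. The first bound follows from Lemma~\ref{le:calc}(iii), because $16e<44$.

For the second bound, let $w_{ik}:=2^{-k}$ if $|\Pi_{ik}|=1$, and $w_{ik}:=\theta2^{-k}$ otherwise. Split the sum in~\eqref{eq:Z} according to these two cases and apply Cauchy--Schwarz to each part. This gives $Z_i^2\le2\sum_kw_{ik}z_{ik}^2$. On the same event as before, Lemma~\ref{le:I}(ii) then implies
\[
\frac{N\alpha r^2}{4}\le W':=\frac1n\sum_{i=1}^n\sum_{k\ge1}w_{ik}Y_{ik}.
\]
Now $W'\preceq\log16+\theta H$, and Lemma~\ref{le:calc}(iii) applies again.
\end{proof}

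\subsection{Exponential Convergence of $\Shat$}

\begin{assumption}[Bounded Lipschitz random part]\label{as:lip}
There are constants $R,M,D>0$ with $\diam(\XX)\le D$ such that, for each $i\in[n]$,
\[
f_i(x,u)=c_i(x)+R\,\varphi_i(x,u),
\]
where $c_i$ is continuous, $\varphi_i$ takes values in $[0,1]$, and
\begin{equation}\label{eq:lip}
R\,|\varphi_i(x,u)-\varphi_i(x',u)|\le M\|x-x'\|\quad\text{for all }x,x'\in\XX,\ u\in\UU.
\end{equation}
\end{assumption}

The setting of~\cite{Che} is the case in which every $c_i$ equals the same constant. We can now state the main result.

\begin{theorem}[Exponential convergence of $\Shat$ with the optimal exponent]\label{th:main}
Let Assumption~\ref{as:lip} hold, let $\delta$ be admissible for $\eps$, and define $\kappa$ and $r$ by~\eqref{eq:params}. Then, for all $N\ge1$,
\begin{align}
\Pb^N\bigl(\Db(\Shat,\Scal)>\eps\bigr)&\le44\,(1+46\kappa)^n\,e^{-NI_\alpha(r)},\label{eq:main1}\\
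\Pb^N\bigl(\Db(\Shat,\Scal)>\eps\bigr)&\le44\,(1+184\kappa^2)^n\,e^{-N\alpha r^2/4}.\label{eq:main2}
\end{align}
Suppose that~\eqref{eq:lip} is replaced by $|\varphi_i(x,u)-\varphi_i(x',u)|\le\omega(\|x-x'\|)$, where $\omega$ is nondecreasing and satisfies the Dini condition
\[
\Omega:=\sum_{j\ge0}\min\{1,4\omega(2^{-j}D)\}<\infty.
\]
Then~\eqref{eq:main1} holds with $9^{n\Omega}$ in place of $(1+46\kappa)^n$.
\end{theorem}

\begin{proof}
We have $\Fhat_i(x)-F_i(x)=R\,\Delta(\varphi_i(x,\cdot))$. If $\Db(\Shat,\Scal)>\eps$, then $\sup_{x\in\XX}\|\Fhat(x)-F(x)\|\ge\delta$. In the notation of Proposition~\ref{pr:unif} with $\YY=\XX$, this implies $\frac1n\sum_iZ_i^2\ge r^2$.

Under~\eqref{eq:lip}, Lemma~\ref{le:entropy} in the appendix lets us take $H=n\log(1+46\kappa)$ and $\theta=\min\{1,4\kappa\}$. By concavity of the logarithm,
\[
\theta H\le n\log(1+46\theta\kappa)\le n\log(1+184\kappa^2).
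\]
Under the Dini condition, the same lemma gives $H=n\Omega\log9$. All three claims now follow from Proposition~\ref{pr:unif}.
\end{proof}

The proof uses Definition~\ref{de:adm} only for $G=\Fhat$. Thus the theorem holds for any $\delta(\eps)$ allowed in~\cite[Theorem 3]{Che}. The bound~\eqref{eq:main2} gives up a constant factor in the exponent to obtain the correct dependence on small $\kappa$.

\subsection{Optimality of the Bounds}

The next result concerns the solution sets themselves, so it also shows that the passage from $\Fhat$ to $\Shat$ loses nothing in the worst case. Rare Bernoulli losses are the standard hard case for estimating a CVaR; see, e.g.,~\cite{Man}. We place many independent copies in $\XX$, each of which can create a spurious solution.

\begin{theorem}[Lower bound on the failure probability]\label{th:lower}
Let $n\ge1$, $\alpha\in(0,1]$, $R,M,D>0$, $r\in(0,1/4]$ and $\eps\in(0,D/6)$. There is a problem satisfying Assumption~\ref{as:lip}, with all $c_i$ equal to one constant, for which $\delta=\sqrt nRr$ is admissible for $\eps$ and, for all $N\ge1$,
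\begin{equation}\label{eq:lower}
\Pb^N\bigl(\Db(\Shat,\Scal)>\eps\bigr)\ge\frac12\min\Bigl\{1,\ \frac{\max\{1,\kappa/12\}^n\,e^{-NI_\alpha(r)}}{260\sqrt{1+NI_\alpha(r)}}\Bigr\}.
\end{equation}
If $\alpha\le1/2$, the map $F$ of this problem is constant, and in particular monotone.
\end{theorem}

\begin{proof}
Let $\nu:=\one/\sqrt n$ and consider the cylinder
\[
\XX:=\{x\in\real^n\mid|\nu^\top x|\le D/3,\ \|x-(\nu^\top x)\nu\|\le D/3\},
\]
whose diameter is less than $D$. Put $\rho:=R/M$. In the ball of radius $D/6$ about the origin, choose a maximal set of points $x^1,\dots,x^K$ at mutual distance at least $2\rho$. The balls of radius $2\rho$ about these points cover that ball, so comparing volumes gives $K\ge\max\{1,\kappa/12\}^n$. Let $\chi_k(x):=[1-\|x-x^k\|/\rho]_+$. At any point, at most one $\chi_k$ is nonzero.

Take $p$ from Lemma~\ref{le:I}(i), and let $u\in\{0,1\}^K$ have independent Bernoulli($p$) coordinates. For every $i$, define
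\[
\varphi_i(x,u):=1-\max_{k\in[K]}\chi_k(x)(1-u_k),\qquad c_i:=R(r-p/\alpha).
\]
Then $\varphi_i$ takes values in $[0,1]$ and is $(1/\rho)$-Lipschitz in $x$, so Assumption~\ref{as:lip} holds. Since $\CVaR_\alpha^\Pb[u_k]=p/\alpha$, we have $F(x)=\psi(x)\one$ with
\[
\psi(x)=Rr+R\,(1-p/\alpha)\bigl(1-\max_k\chi_k(x)\bigr)\ge Rr.
\]
This function is constant when $p=\alpha$. The set $\Scal$ is the bottom face $\{x\in\XX\mid\nu^\top x=-D/3\}$. If $\sup_\XX\|G-F\|<\sqrt nRr$, then $\nu^\top G>0$ on $\XX$. From any point off the bottom face one can move in the direction $-\nu$, so such a point does not solve $\VI(\XX,G)$. Hence $\delta$ is admissible.

The empirical map also has the form $\Fhat=\widehat\psi\,\one$, with $\widehat\psi$ continuous. Let $\widehat p_k$ be the sample mean of $u_k$. If $\widehat p_k\le p-\alpha r$, then
\[
\widehat\psi(x^k)=R\,(r-p/\alpha+\widehat p_k/\alpha)\le0.
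\]
Follow the segment from $x^k$ in the direction $\nu$ to the top face. If $\widehat\psi$ vanishes somewhere on it, that point is in $\Shat$. Otherwise $\widehat\psi$ is negative at the top endpoint, which is then in $\Shat$. In both cases $\Shat$ contains a point with $\nu^\top x\ge-D/6$, so $\Db(\Shat,\Scal)\ge D/6>\eps$.

The $K$ events $\{\widehat p_k\le p-\alpha r\}$ are independent and have a common probability $\pi_N$. Their union has probability at least $1-e^{-K\pi_N}\ge\frac12\min\{1,K\pi_N\}$. Lemma~\ref{le:I}(iv) gives~\eqref{eq:lower}.
\end{proof}

The problem just constructed does not depend on $N$, and its failure probability is $e^{-NI_\alpha(r)+o(N)}$. So no larger exponent is possible in~\eqref{eq:main1}, whatever prefactor independent of $N$ is used. This conclusion extends to all $r\in(0,1)$, with Cram\'er's theorem in place of Lemma~\ref{le:I}(iv).

Now fix $n,\alpha,R,M,D,\eps,\delta$ and $\zeta$, and consider all problems that satisfy Assumption~\ref{as:lip} and for which $\delta$ is admissible for $\eps$. Let $N^*$ be the least positive integer such that each of them has failure probability at most $\zeta$ for all $N\ge N^*$.

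\begin{corollary}[Worst-case sample complexity of SAA]\label{co:sample}
Let $\eps<D/6$, $r\le1/4$ and $\zeta\le10^{-3}$, and put $A:=n\log(1+\kappa)+\log(1/\zeta)$. Then
\begin{equation}\label{eq:N1}
N^*=\frac{A+O(n+\log A)}{I_\alpha(r)}.
\end{equation}
If moreover $r\le\kappa/96$, then
\begin{equation}\label{eq:N2}
N^*\asymp\frac{nR^2}{\alpha\delta^2}\Bigl(n\log(1+\kappa^2)+\log\frac1\zeta\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
The upper bounds follow from~\eqref{eq:main1} and~\eqref{eq:main2}. Rounding up to an integer is harmless because $I_\alpha(r)\le3\alpha r^2<1$. For the lower bounds, let $\Lambda:=N^*I_\alpha(r)$. Theorem~\ref{th:lower} gives
\begin{equation}\label{eq:Lambda}
\Lambda+\tfrac12\log(1+\Lambda)\ge n\log\max\{1,\kappa/12\}+\log\frac1{520\zeta}.
\end{equation}
Since $\max\{1,\kappa/12\}\ge(1+\kappa)/13$, either $\Lambda\ge A$ or
\[
\Lambda\ge A-n\log13-\log520-\tfrac12\log(1+A).
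\]
This proves~\eqref{eq:N1}.

The left side of~\eqref{eq:Lambda} is at most $\frac92\alpha r^2N^*$, and $\log\frac1{520\zeta}\ge\frac1{11}\log\frac1\zeta$. This gives the term $\log(1/\zeta)$ in~\eqref{eq:N2}, and also the other term when $\kappa\ge24$. When $\kappa<24$, use the problem of Theorem~\ref{th:lower} with the smaller range $R'=MD/24$, which belongs to our class. Its parameters are $\kappa'=24$ and $r'=24r/\kappa\le1/4$. The same argument gives $\frac92\alpha(24r/\kappa)^2N^*\ge n\log2$. Thus $\alpha r^2N^*$ is at least a constant times $n\kappa^2\ge n\log(1+\kappa^2)$.
\end{proof}

\begin{remark}[Comparison of sample guarantees]
For $\alpha\le1/2$, the bound~\eqref{eq:main1} shows that
\[
N\ge\frac{2(1-\alpha)nR^2}{\alpha\delta^2}\Bigl(n\log\Bigl(1+\frac{46MD}{R}\Bigr)+\log\frac{44}\zeta\Bigr)
\]
samples suffice. Compared with~\eqref{eq:old}, the leading constant drops from $44$ to $2(1-\alpha)$ and the term $n\log\frac1{\alpha r}$ disappears. By~\eqref{eq:N2}, the quadratic dependence on $n$ is a property of SAA and cannot be removed under Assumption~\ref{as:lip} alone.
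\end{remark}

We turn to the regularity hypothesis. For $D=1$, the modulus $\omega_\mu(s):=\log^{-\mu}(e/s)$ satisfies the Dini condition exactly when $\mu>1$. For $\mu<1$, no finite prefactor works.

\begin{proposition}[Near necessity of the Dini condition]\label{pr:dini}
Let $\XX=[0,1]$, $R=1$, $\alpha\le1/2$, $r\in(0,1/4]$, $\eps<1/2$ and $\mu\in(0,1)$. For each large $N$ there is a problem with modulus of continuity $\omega_\mu$, for which $\delta=r$ is admissible for $\eps$, such that along this sequence of problems
\[
e^{NI_\alpha(r)}\,\Pb^N\bigl(\Db(\Shat,\Scal)>\eps\bigr)\to\infty.
\]
\end{proposition}

\begin{proof}
Put $K:=2^N$, $\rho:=2^{-N-2}$ and $\lambda:=N^{-\mu}$. Take $N\ge8$ so large that $\lambda<4r$. Divide $[1/2,1]$ into $K$ equal intervals with midpoints $x^k$, and let $\chi_k(x):=[1-|x-x^k|/\rho]_+$. Let $u_0$ be Bernoulli($\alpha$) and let $u_1,\dots,u_K$ be Bernoulli($1/2$), all independent. Define
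\[
f(x,u):=r-1+\frac\lambda2+u_0\Bigl(1-\lambda\max_{k\in[K]}\chi_k(x)u_k\Bigr).
\]
Its modulus of continuity in $x$ is at most $\lambda\min\{1,s/\rho\}$. This is at most $\omega_\mu(s)$, because $\omega_\mu(\rho)\ge\lambda$, $\omega_\mu$ is increasing, and $\omega_\mu(s)/s$ is decreasing on $(0,1]$. By~\eqref{eq:layer},
\[
F(x)=r+\frac\lambda2\bigl(1-\max_k\chi_k(x)\bigr)\ge r.
\]
Hence $\Scal=\{0\}$ and $\delta=r$ is admissible.

With probability $1-(1-2^{-N})^K\ge1/2$, some $u_k$ with $k\ge1$ equals $1$ in all $N$ samples. Suppose that this happens, and that the sample mean of $u_0$ is at most $\alpha(1-r+\lambda/4)$. Then
\[
\Fhat(x^k)\le r-1+\frac\lambda2+(1-\lambda)\Bigl(1-r+\frac\lambda4\Bigr)\le\lambda\Bigl(r-\frac14\Bigr)\le0.
\]
As in the proof of Theorem~\ref{th:lower}, $\Shat$ then meets $[x^k,1]$, so the method fails. The two events are independent, and convexity gives $I_\alpha(r-\lambda/4)\le(1-\lambda)I_\alpha(r)$. By Lemma~\ref{le:I}(iv), the expression in the statement is at least
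\[
\frac{\exp(N^{1-\mu}I_\alpha(r))}{520\sqrt{1+NI_\alpha(r)}},
\]
which tends to infinity.
\end{proof}

\section{Strongly Monotone Maps}

In~\cite[Proposition 2]{Che}, a sample size nearly linear in $n$ is obtained for random functions that separate in $x$ and $u$. We show that, at high accuracy, strong monotonicity of $F$ is enough for linear dependence. Neither $f(\cdot,u)$ nor $\Fhat$ needs to be monotone. The diameter in Theorem~\ref{th:main} is in effect replaced by $4\eps$.

\begin{theorem}[Localized exponential convergence]\label{th:strong}
Let Assumption~\ref{as:lip} hold and let $F$ be strongly monotone with modulus $\sigma$. For $\eps>0$, put $r:=\sigma\eps/(\sqrt nR)$ and $\kappa_\eps:=4M\eps/R$. Then, for all $N\ge1$,
\[
\Pb^N\bigl(\Db(\Shat,\Scal)>\eps\bigr)\le45\min\bigl\{(1+46\kappa_\eps)^ne^{-NI_\alpha(r)},\ (1+184\kappa_\eps^2)^ne^{-N\alpha r^2/4}\bigr\}.
\]
In particular, the failure probability is at most $\zeta$ once
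\begin{equation}\label{eq:Nstrong}
N\ge\frac{4nR^2}{\alpha\sigma^2\eps^2}\log\frac{45}\zeta+11776\,\frac{n^2M^2}{\alpha\sigma^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $B$ be the minimum in the statement. We may assume $B\le1/45$. Write $\Scal=\{x^*\}$ and let $\widehat x\in\Shat$. Strong monotonicity and the two variational inequalities give
\[
\sigma\|\widehat x-x^*\|^2\le F(\widehat x)^\top(\widehat x-x^*)\le(F(\widehat x)-\Fhat(\widehat x))^\top(\widehat x-x^*).
\]
Suppose that $j\eps<\|\widehat x-x^*\|\le(j+1)\eps$ for an integer $j\ge1$. Then $\|\Fhat-F\|\ge j\sigma\eps$ at some point of
\[
\YY_j:=\{x\in\XX\mid\|x-x^*\|\le(j+1)\eps\},
\]
a set of diameter at most $4j\eps$. Apply Proposition~\ref{pr:unif} and Lemma~\ref{le:entropy} on $\YY_j$, as in the proof of Theorem~\ref{th:main}. The probability of this event is at most
\[
44\min\bigl\{(1+46j\kappa_\eps)^ne^{-NI_\alpha(jr)},\ (1+184j^2\kappa_\eps^2)^ne^{-N\alpha j^2r^2/4}\bigr\}\le44B^j.
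\]
Here we used Bernoulli's inequality, $I_\alpha(jr)\ge jI_\alpha(r)$, and $B^{j^2}\le B^j$. Summing over $j$ gives $44B/(1-B)\le45B$. Finally, \eqref{eq:Nstrong} follows from the second term of the minimum and $\log(1+z)\le z$.
\end{proof}

The term of order $n^2$ in~\eqref{eq:Nstrong} does not depend on $\eps$. The next result, a standard two-point argument, shows that no other use of the samples can improve the exponent to first order as $r\to0$.

\begin{proposition}[Lower bound for arbitrary estimators]
Let $\alpha\le1/2$ and $\sigma\eps/(\sqrt nR)<r'<1/2$. There are two problems satisfying the hypotheses of Theorem~\ref{th:strong}, which differ only in their distributions $\Pb_0$ and $\Pb_1$ and have solutions $x_0^*$ and $x_1^*$, such that every sequence of estimators $\widetilde x^N$ satisfies
\[
\liminf_{N\to\infty}\frac1N\log\max_{j\in\{0,1\}}\Pb_j^N\bigl(\|\widetilde x^N-x_j^*\|>\eps\bigr)\ge-\frac{I_\alpha(r')}{1-2r'}.
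\]
\end{proposition}

\begin{proof}
Let $\XX$ be the ball of radius $\sqrt nR/\sigma$ about the origin, and let $f_i(x,u)=\sigma x_i+Ru$. Under $\Pb_j$, let $u$ be Bernoulli($p_j$), where $p_0=\alpha$ and $p_1=\alpha(1-2r')$. Then $x_j^*=-\frac{Rp_j}{\alpha\sigma}\one$, and these two points are more than $2\eps$ apart.

Put $a=\alpha(1-r')$ and condition on the event that exactly $\lfloor Na\rfloor$ samples equal $1$. The conditional law of the samples is the same for both problems. So for at least one $j$, the estimator fails with conditional probability at least $1/2$. The conditioning event has probability $e^{-N\kl(a\|p_j)+o(N)}$. By formula~\eqref{eq:klint} in the appendix and Lemma~\ref{le:I}(ii),
\[
\kl(a\|p_j)\le\frac{(\alpha r')^2}{2p_1(1-\alpha)}\le\frac{I_\alpha(r')}{1-2r'}.\qedhere
\]
\end{proof}

\section{Application: CVaR-based Wardrop Equilibrium}

We use the routing model of~\cite{Che}, with path costs that are sums of edge costs. A directed network has finitely many origin-destination pairs $w$, each with a demand $d_w>0$ and a set of simple paths $\PP_w$. Let $\PP=\bigcup_w\PP_w$ and $\bar d=\sum_wd_w$, and suppose that every path has at most $q$ edges. The feasible flows form the set
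\[
\HH:=\Bigl\{h\in\real_{\ge0}^{\PP}\Bigm|\sum_{p\in\PP_w}h_p=d_w\text{ for all }w\Bigr\}.
\]
An edge $e$ carries the flow $\ell_e(h)=\sum_{p\ni e}h_p$. Its cost $J_e:[0,\bar d]\times\UU\to[0,R_0]$ is continuous, and $M_0$-Lipschitz in the flow. Costs on different edges may be dependent. Put
\[
C_p(h,u):=\sum_{e\in p}J_e(\ell_e(h),u),\qquad G_p(h):=\CVaR_\alpha^\Pb[C_p(h,u)].
\]
A flow $h\in\HH$ is an \emph{$\eta$-equilibrium} if $G_p(h)\le G_{p'}(h)+\eta$ whenever $p,p'\in\PP_w$ and $h_p>0$. The $0$-equilibria are the CVaR-based Wardrop equilibria, and they form the set $\Scal=\SOL(\HH,G)$. Likewise, $\Shat$ is the set of $0$-equilibria for the empirical map $\widehat G^N$.

\begin{theorem}[Approximation of Wardrop equilibria]\label{th:cwe}
Let $\gamma:=44\,(1+46M_0\bar d/R_0)^q$.
\begin{enumerate}
\item If $\delta$ is admissible for $\eps$, then
\[
\Pb^N\bigl(\Db(\Shat,\Scal)>\eps\bigr)\le\gamma\exp\Bigl(-NI_\alpha\Bigl(\frac{\delta}{qR_0\sqrt{|\PP|}}\Bigr)\Bigr).
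\]
\item With probability at least $1-\zeta$, every flow in $\Shat$ is an $\eta$-equilibrium, provided that
\[
N\ge\frac{8q^2R_0^2}{\alpha\eta^2}\log\frac{\gamma|\PP|}{\zeta}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $C_p/(qR_0)$ takes values in $[0,1]$ and depends on $h$ only through the vector $(\ell_e(h))_{e\in p}$. This vector lies in a cube of dimension at most $q$ and diameter at most $\sqrt q\,\bar d$. On that cube the function is Lipschitz with constant $M_0/(\sqrt qR_0)$. Take the resolution given by Lemma~\ref{le:entropy} and pull it back to $\HH$. Its entropy is at most $q\log(1+46M_0\bar d/R_0)$.

Part (i) now follows from Proposition~\ref{pr:unif} applied to all $|\PP|$ components. For (ii), apply that proposition to each component separately with $r=\eta/(2qR_0)$, and take a union bound. By Lemma~\ref{le:I}(ii), with probability at least $1-\zeta$ we have $|\widehat G^N_p-G_p|<\eta/2$ on $\HH$ for all $p$. On this event, $\widehat G_p^N(h)\le\widehat G_{p'}^N(h)$ implies $G_p(h)\le G_{p'}(h)+\eta$.
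\end{proof}

The sample size in (ii) is polynomial in the size of the network, even when the dimension $|\PP|$ of the variational inequality is exponential in it.

\section{Conclusions}

We determined the best exponent in the convergence bound for the SAA of CVaR-based variational inequalities, and attained it with a prefactor that is independent of the tolerance and the risk level. Together with the lower bound, this gives the worst-case sample complexity of the method. Three questions remain open. The bounds~\eqref{eq:main1} and~\eqref{eq:lower} still differ by a factor $e^{O(n)}\sqrt{1+NI_\alpha(r)}$. The borderline modulus of continuity $1/\log(e/s)$ is not covered. Finally, our lower bound of order $n^2$ is specific to SAA, and we have not determined the best dependence on $n$ for other estimators.

\section{Appendix}

We prove Lemma~\ref{le:I} and then bound the entropy of families indexed by a subset of Euclidean space.

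\begin{proof}[Proof of Lemma~\ref{le:I}]
Let $v(y):=y(1-y)$ and $d:=\alpha r$. Differentiating $\kl$ in its second argument gives
\begin{equation}\label{eq:klint}
\kl(a\|p)=\int_a^p\frac{y-a}{v(y)}\,dy=(p-a)^2\int_0^1\frac{\tau\,d\tau}{v(a+\tau(p-a))}.
\end{equation}

(i) Let $0\le a<p\le\alpha$ with $p-a=d$, and put $c=(a+p)/2$. If $c\le1/2$, then
\[
\kl(p\|a)-\kl(a\|p)=\int_0^{d/2}2z\Bigl(\frac1{v(c-z)}-\frac1{v(c+z)}\Bigr)dz\ge0.
\]
If $c>1/2$, then $\kl(p\|a)=\kl(1-p\|1-a)$ and $0\le1-p<1-a<\alpha$. In both cases some feasible pair whose first entry is the smaller one does at least as well as $(p,a)$. So the minimum in~\eqref{eq:I} is attained at such a pair. By~\eqref{eq:klint}, the function $p\mapsto\kl(p-d\|p)$ is strictly decreasing on $[d,1/2]$ and strictly increasing on $[1/2+d,1]$. In particular, the minimizer is $p=\alpha$ if $\alpha\le1/2$.

(ii) On $[0,\alpha]$ we have $v\le\alpha$, and $v\le\alpha(1-\alpha)$ if $\alpha\le1/2$. The lower bounds follow from~\eqref{eq:klint}. Now let $r\le1/4$, let $p$ be a minimizer, and put $a=p-d$. If $\alpha\le1/2$, then $[a,p]\subset[3\alpha/4,\alpha]$. If $\alpha>1/2$, the monotonicity just noted gives $a\le1/2\le p$, so $[a,p]\subset[1/4,3/4]$. In both cases,
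\begin{equation}\label{eq:vlow}
0<a\le\frac12\qquad\text{and}\qquad v\ge\frac{3\alpha}{16}\ \text{ on }[a,p].
\end{equation}
Hence $I_\alpha(r)\le\frac83\alpha r^2$.

(iii) It suffices to prove that $I_\alpha$ is a convex function of $s:=d^2\in(0,\alpha^2]$. Indeed, by (ii) this function is continuous at $0$, and a nonnegative convex function that vanishes at $0$ is nondecreasing.

If $\alpha\le1/2$, the derivative of $\kl(\alpha-d\|\alpha)$ with respect to $s$ is
\[
\frac1{2d}\int_0^d\frac{dz}{v(\alpha-z)}.
\]
This is nondecreasing in $d$ because the integrand is increasing.

If $\alpha>1/2$, parametrize the pair $(a,a+d)$ by $s$ and $z:=d(1/2-a)$. Then~\eqref{eq:klint} becomes
\[
\kl(a\|a+d)=\int_0^1\frac{\tau s^2}{s/4-(\tau s-z)^2}\,d\tau,
\]
and the constraints $0\le a\le\alpha-d$ become
\[
s-(\alpha-\tfrac12)\sqrt s\le z\le\tfrac12\sqrt s.
\]
These constraints define a convex set of pairs $(s,z)$. On it, the denominator is concave, and it is positive for $0<\tau<1$. The function $(s,y)\mapsto s^2/y$ is convex and nonincreasing in $y>0$. Hence the integrand is jointly convex in $(s,z)$. Integrating over $\tau$ and minimizing over $z$ both preserve convexity.

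(iv) Let $\Phi$ be the standard normal distribution function. The inequality of Zubkov and Serov~\cite{ZS} states in particular that, for $p\in(0,1)$ and integers $0\le k\le Np$,
\[
\Pr(\Bin(N,p)\le k)\ge\Phi\bigl(-\sqrt{2N\kl(k/N\|p)}\bigr).
\]
Let $a=p-d$, $a'=\lfloor Na\rfloor/N$ and $\Lambda=NI_\alpha(r)$. We have $a-a'\le\min\{a,1/N\}$ and $\kl(a'\|a)\le(a-a')^2/v(a)$. With~\eqref{eq:vlow}, this gives
\[
N\kl(a'\|p)=\Lambda+N\kl(a'\|a)+N(a-a')\int_a^p\frac{dy}{v(y)}\le\Lambda+2+\frac43.
\]
Apply the Mills ratio bound $\Phi(-t)\ge e^{-t^2/2}/(\sqrt{2\pi}(1+t))$ with $t=\sqrt{2\Lambda+20/3}$. The claim follows because $1+t\le3.6\sqrt{1+\Lambda}$ and $3.6\sqrt{2\pi}\,e^{10/3}<260$.
\end{proof}

\begin{lemma}[Entropy of a continuous family]\label{le:entropy}
Let $\YY\subset\real^q$ have diameter at most $D$, and let $\varphi:\YY\times\UU\to[0,1]$ be continuous.
\begin{enumerate}
\item If every $\varphi(\cdot,u)$ is $(\kappa/D)$-Lipschitz, where $\kappa>0$, then $\varphi$ has a resolution with entropy at most $q\log(1+46\kappa)$ and weight at most $\min\{1,4\kappa\}$.
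\item If every $\varphi(\cdot,u)$ has modulus of continuity $\omega$, with $\omega$ and $\Omega<\infty$ as in Theorem~\ref{th:main}, then $\varphi$ has a resolution with entropy at most $q\Omega\log9$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y>0$, partition $\real^q$ into half-open cubes of diameter $D/y$, using a grid anchored at the origin. Doubling $y$ refines this partition. The cubes that meet $\YY$ have a union of diameter at most $D+2D/y$. By the isodiametric inequality, the volume of this union is at most that of a ball of the same diameter. The unit ball has volume at most $(2\pi e/q)^{q/2}$, and each cube has volume $(D/(y\sqrt q))^q$. So the number of cubes that meet $\YY$ is at most
\begin{equation}\label{eq:cubes}
\bigl(c_0(y+2)\bigr)^q,\qquad c_0:=\sqrt{\pi e/2}<2.07.
\end{equation}

(i) Put $y_k:=2^{k+1}\kappa$, and let $k_0$ be the least $k\ge1$ with $y_k>1$. For $k<k_0$, take $\Pi_k=\{\YY\}$. For $k\ge k_0$, let $\Pi_k$ be induced by the cubes of diameter $D/y_k$. This is a resolution, and its weight is at most
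\[
\theta:=2^{1-k_0}=4\kappa/y_{k_0}\le\min\{1,4\kappa\}.
\]
For $k\ge k_0$ we have $y_k+2\le2^{k-k_0}(y_{k_0}+2)$. Also, $\sum_{k\ge k_0}2^{-k}(k-k_0)=\theta$. By~\eqref{eq:cubes}, the entropy is at most
\[
q\theta\log\bigl(2c_0(y_{k_0}+2)\bigr)\le q\theta\log(1+11.5\,y_{k_0})\le q\log(1+46\kappa).
\]
The first inequality uses $y_{k_0}>1$, and the second uses concavity of the logarithm.

(ii) Let $\mathcal Q_0=\{\YY\}$, and for $j\ge1$ let $\mathcal Q_j$ be induced by the cubes of diameter $2^{-j}D$. By~\eqref{eq:cubes}, $|\mathcal Q_j|\le9^{jq}$. Write $\omega_j=\omega(2^{-j}D)$, and let $j(k)$ be the least $j\ge0$ with $\omega_j\le2^{-k-1}$. Then $\Pi_k:=\mathcal Q_{j(k)}$ is a resolution, and
\[
\sum_{k\ge1}2^{-k}j(k)=\sum_{j\ge0}\ \sum_{k\ge1:\ 2^{-k}<2\omega_j}2^{-k}\le\sum_{j\ge0}\min\{1,4\omega_j\}=\Omega.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHMW} N.~Alon, S.~Hanneke, S.~Moran, and T.~Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

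\bibitem{Bah} S.~Bahmani. Instance-dependent uniform tail bounds for empirical processes. arXiv:2209.10053, 2022.

\bibitem{Bro} D.~B. Brown. Large deviations bounds for estimating conditional value-at-risk. \emph{Oper. Res. Lett.} 35 (2007), 722--730.

\bibitem{Che} A.~Cherukuri. Sample average approximation of conditional value-at-risk based variational inequalities. arXiv:2208.11403, 2022.

\bibitem{DDGV} I.~Daubechies, R.~A. DeVore, C.~S. G\"unt\"urk, and V.~A. Vaishampayan. A/D conversion with imperfect quantizers. \emph{IEEE Trans. Inform. Theory} 52 (2006), 874--885.

\bibitem{Dud} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6 (1978), 899--929.

\bibitem{FP} F.~Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

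\bibitem{LPS} J.~Lee, S.~Park, and J.~Shin. Learning bounds for risk-sensitive learning. arXiv:2006.08138, 2020.

\bibitem{Man} E.~M. Mansouri. The privacy price of tail-risk learning: effective tail sample size in differentially private CVaR optimization. arXiv:2605.16219, 2026.

\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18 (1990), 1269--1283.

\bibitem{MGW} Z.~Mhammedi, B.~Guedj, and R.~C. Williamson. PAC-Bayesian bound for the conditional value at risk. arXiv:2006.14763, 2020.

\bibitem{MMAR} D.~K. Mulumudi, P.~Manupriya, G.~Aminian, and A.~Raj. On the generalization and robustness in conditional value-at-risk. arXiv:2602.18053, 2026.

\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming}, 2nd ed. SIAM, 2014.

\bibitem{SX} A.~Shapiro and H.~Xu. Stochastic mathematical programs with equilibrium constraints, modelling and sample average approximation. \emph{Optimization} 57 (2008), 395--418.

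\bibitem{Tal} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.} 22 (1994), 28--76.

\bibitem{TL} P.~Thomas and E.~Learned-Miller. Concentration inequalities for conditional value at risk. \emph{Proc. Mach. Learn. Res.} 97 (2019), 6225--6233.

\bibitem{VW} V.~Vovk and R.~Wang. Combining $p$-values via averaging. \emph{Biometrika} 107 (2020), 791--808.

\bibitem{WG} Y.~Wang and F.~Gao. Deviation inequalities for an estimator of the conditional value-at-risk. \emph{Oper. Res. Lett.} 38 (2010), 236--239.

\bibitem{Xu} H.~Xu. Sample average approximation methods for a class of stochastic variational inequality problems. \emph{Asia-Pac. J. Oper. Res.} 27 (2010), 103--119.

\bibitem{ZS} A.~M. Zubkov and A.~A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.} 57 (2013), 539--544.

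\end{thebibliography}
\end{document}
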